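# Shrinkage without Approximation: Exact Expected Utility of Eigenvalue-Shrinkage Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

Lassance, Vanderveken, and Vrins (2025) calibrate nonlinear covariance shrinkage to expected out-of-sample utility by treating the shrunk matrix as if it were a sample covariance matrix. We remove this approximation. For $T\ge N+5$ i.i.d. normal returns on $N$ assets, we derive the exact expected utility of a family of eigenvalue-shrinkage portfolios and find its oracle-optimal member. The optimum beats the oracle two-fund rule for every nonzero mean. It attains at least the utility promised by the approximation when the squared Sharpe ratios of the principal components are an operator monotone function of their variances. For a fixed market with distinct eigenvalues and nonzero mean, it is within $O(T^{-2})$ of the best eigenvalue shrinkage of any kind, and for large $T$ it beats every deterministic choice of their intensities by order $1/T$. We also give asymptotic extensions to ordinary ridge portfolios and, under moment conditions, to elliptical returns.

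*Keywords:* estimation risk, inverse Wishart distribution, mean-variance portfolio, nonlinear shrinkage.

*JEL Classification:* C13, G11.

## 1 Introduction

A mean-variance investor who estimates the moments of returns loses utility to estimation error. Kan and Zhou (2007) compute this loss exactly for the sample portfolio and find the scaling that maximizes expected out-of-sample utility (EU). Kan and Lassance (2025) extend the calculation to elliptical returns. A separate literature corrects the eigenvalues of the sample covariance matrix, linearly or nonlinearly (Ledoit and Wolf, 2004, 2017).

Lassance, Vanderveken, and Vrins (2025), henceforth LVV, join the two approaches. Their main result, Proposition 5, gives the EU of nonlinear shrinkage and a vector of oracle intensities. It also states that the resulting EU is nonnegative and at least that of optimal scaling. As they acknowledge, the calculation rests on an approximation: the shrunk matrix is treated as the sample covariance matrix of a shrunk population. The obstacle to an exact result is that shrinkage destroys the affine equivariance on which the Kan–Zhou calculation depends.

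Other work avoids this obstacle through cross-validation or large-dimensional approximations. Kelly et al. (2023) combine ridge portfolios by leave-one-out, and Meng et al. (2024) estimate out-of-sample Sharpe ratios in high dimension. In regression, Lecoiu et al. (2026) and Lu et al. (2026) study asymptotically optimal spectral filters. Cheng and Montanari (2024), Cheng (2026), and Stark and Dörnemann (2026) give deterministic equivalents with error rates. These results reach settings that ours do not, notably $N>T$, but they are not finite-sample identities. We know of no earlier explicit exact EU formula, for a general covariance matrix, that covers an arbitrary shrinkage profile.

We obtain one by changing how the shrinkage is implemented. We add Gaussian noise to the centered returns, invert the resulting covariance matrix, and average over the noise. The outcome keeps the sample eigenvectors and modifies only the eigenvalues. Our results, for normal returns unless stated otherwise, are as follows.

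First, we find the exact mixed second moments of these estimators at any two noise levels (Proposition 2). We also bound their variance by an elementary expression, within the factor $(T-N)/(T-N-4)$ on either side, whatever the covariance matrix. When $N/T$ stays away from one, the estimators are uniformly within $O(1/T)$ of ordinary linear shrinkage (Proposition 3).

Second, we combine noise levels to obtain nonlinear shrinkage. Proposition 4, our main result, gives the exact EU and the optimal weights. With nonnegative weights, the exact EU is at least LVV's formula for the same profile. Under a monotonicity condition on the Sharpe ratios, it is also at least the optimal value they report. Their own portfolio carries no such guarantee, since its true EU can be negative (Proposition 1).

Third, for distinct population eigenvalues, we give a closed-form upper bound on the EU of every eigenvalue-shrinkage portfolio (Proposition 5). In a fixed market with nonzero mean, our optimum reaches this bound up to $O(T^{-2})$, whereas every deterministic vector of LVV intensities falls short by order at least $1/T$. Finally, we treat elliptical returns, exactly when their scales are observed and asymptotically otherwise (Proposition 6). Like LVV's Proposition 5, our optimality results concern oracle parameters.

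Several ingredients come from earlier work. Added noise is a classical regularizer (Bishop, 1995), and Marzetta et al. (2011) average inverse covariance matrices over random projections. Our estimator is a multiple of the mean of an inverse noncentral Wishart matrix, which Hillier and Kan (2022) evaluate. We use a product-moment formula for Wishart minors due to Genest et al. (2025). The upper bound applies the Cramér–Rao inequality along rotations, as in Wahl (2021).

Section 2 states the problem. Sections 3 and 4 treat linear and nonlinear shrinkage, Section 5 treats elliptical returns, and Section 6 concludes. All proofs are in the supplementary material.

## 2 Presentation of the problem

### 2.1 Mean-variance portfolio and expected utility

The excess returns $r_1,\dots,r_T\in\mathbb R^N$ are i.i.d. with mean $\mu$ and covariance matrix $\Sigma=V\Lambda V'$. The eigenvalues are $\lambda_1\ge\dots\ge\lambda_N>0$ and the eigenvectors are $v_i$. We assume $N\ge2$ and $T\ge N+5$ throughout, and returns are normal until Section 5. The sample mean is $\hat\mu$ and the unbiased sample covariance matrix is $\hat\Sigma=\hat V\hat\Lambda\hat V'$. Put

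$$
n=T-1,\qquad m=T-N-2\ge3,\qquad \beta=\frac{(m+1)(m-2)}{m^2},\qquad S=n\hat\Sigma .
$$

The squared Sharpe ratio of the $i$-th principal component (PC) is $q_i=(v_i'\mu)^2/\lambda_i$. We write

$$
\theta^2=\sum_i q_i,\qquad b_i=q_i+\frac1T,\qquad R_i=\frac{q_i}{b_i}.
$$

Utility is $U(w)=w'\mu-\frac\gamma2w'\Sigma w$ with $\gamma>0$. We report the EU on the scale $\mathcal V(\hat w)=2\gamma\,\mathbb E[U(\hat w)]$.

### 2.2 Approximate approach to EU-optimal shrinkage

For deterministic intensities $\delta\in\mathbb R^N$, LVV consider

$$
\hat w_\delta=\frac1\gamma\hat V\operatorname{diag}\!\Big(\frac{1-\delta_i}{\hat\lambda_i}\Big)\hat V'\hat\mu. \tag{1}
$$

Set $f_i=\frac nm(1-\delta_i)$. Under normality, their approximation to $\mathcal V(\hat w_\delta)$, their Equation (22), is

$$
\mathcal V_{\rm LVV}(f)=2f'q-\frac1\beta\sum_i b_if_i\Big(f_i+\frac1m\sum_jf_j\Big). \tag{2}
$$

Their solution is $f_i=\beta\big(R_i-\frac1{n-1}\sum_jR_j\big)$. Its value, their Equation (25), is $J(R)$, where

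$$
J(g)=\beta\Big(g'q-\frac{\theta^2}{n-1}\sum_ig_i\Big). \tag{3}
$$

The matrix of their quadratic form is not symmetric, and their first-order condition does not symmetrize it. Hence $J(R)$ need not be the maximum of (2), and we make separate comparisons with (2) and (3).

For equal intensities, (2) is exact. Its maximum over them is the value of the oracle two-fund rule of Kan and Zhou (2007),

$$
\mathcal V_{\rm KZ}=\frac{\beta m}{n-1}\,\frac{\theta^4}{\sum_ib_i}.
$$

For unequal intensities, the approximation can give the wrong sign.

**Proposition 1.** *Let $N+5\le T\le 2N+2$ and fix $q_1>0=q_2=\dots=q_N$. For all $\Lambda$ with distinct entries sufficiently close to $I_N$, portfolio (1) with LVV's oracle intensities has negative EU, although $J(R)>0$.*

### 2.3 Proposed exact approach

Let $Y$ be any $n\times N$ matrix with $Y'Y=S$, and let $Z$ be an independent $n\times N$ standard normal matrix. For a noise level $z\ge0$, define

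$$
\Phi_z=m\,\mathbb E_Z\Big[\big((Y+\sqrt zZ)'(Y+\sqrt zZ)\big)^{-1}\Big]. \tag{4}
$$

Two choices of $Y$ differ by an orthogonal matrix on the left, so $\Phi_z$ depends only on $S$. It is rotation equivariant: $\Phi_z(OSO')=O\Phi_z(S)O'$ for orthogonal $O$. Taking $O$ to be a reflection along a sample eigenvector shows that $\Phi_z$ is diagonal in the basis $\hat V$.

For distinct levels $z_1,\dots,z_K\ge0$ and weights $a\in\mathbb R^K$, our portfolio is

$$
\hat w_a=\frac1\gamma\sum_{k=1}^Ka_k\Phi_{z_k}\hat\mu. \tag{5}
$$

It has the form (1), with intensities that respond to the sample eigenvalues. We will use the notation

$$
p_i(z)=\frac{\lambda_i}{\lambda_i+z},\qquad d(z)=\sum_ip_i(z).
$$

## 3 Linear shrinkage

### 3.1 Exact moments

The matrix inverted in (4) is Wishart with scale $\Sigma+zI_N$, so the mean of $\Phi_z$ is immediate. The difficulty lies in the second moments after averaging. They turn out to be derivatives of a single function.

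For a partition $\kappa$, let $C_\kappa$ be the zonal polynomial, normalized as in Muirhead (1982). Give cell $(i,j)$ of its diagram the weight $x_{ij}=j-1-(i-1)/2$. For $y\in[0,1]^N$, define

$$
H(y)=\frac2n\sum_{\kappa\neq\emptyset}\frac{C_\kappa(y)}{|\kappa|!}\prod_{(i,j)\in\kappa\setminus\{(1,1)\}}\frac{x_{ij}^2}{n/2+x_{ij}}, \tag{6}
$$

where $\kappa$ has at most $N$ parts. With subscripts on $H$ denoting partial derivatives, set

$$
\psi_i(y)=y_i\,\partial_i(y_iH_i)+\frac12\sum_{j\ne i}y_j\,\frac{y_iH_i-y_jH_j}{y_i-y_j}, \tag{7}
$$

extended by continuity to ties and to the boundary.

**Proposition 2.** *For normal returns, the following holds.*

1. *We have $\mathbb E[\Phi_z]=(\Sigma+zI_N)^{-1}$. With $y_i=p_i(z)p_i(z')$,*
$$
\mathbb E[\Phi_z\Sigma\Phi_{z'}]=V\operatorname{diag}\!\Big(\frac{y_i\,(1+\psi_i(y))}{\lambda_i}\Big)V'. \tag{8}
$$
2. *Let $y\in[0,1]^N$, $s=\sum_jy_j$, and $s_i=s+y_i$. Then*
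$$
\frac{m-2}{m+2}\cdot\frac{s_i}{n-s_i}\le\psi_i(y)\le\frac{m+2}{m-2}\cdot\frac{s_i}{n-s_i}. \tag{9}
$$
3. *With equality at $y=\mathbf 1_N$,*
$$
1+\psi_i(y)\le\frac1\beta\cdot\frac{n-1}{n-1-s}. \tag{10}
$$

The term $\psi_i$ is the inflation of portfolio variance caused by estimating $\Sigma$. Its leading form $s/(n-s)$ is familiar from deterministic equivalents for ridge regression. The bounds (9) make it usable at small sample sizes. For $N=25$, $T=120$, $z'=z$, and $\Sigma=zI_N$, they place the inflation between $5.5\%$ and $6.1\%$, whereas (2) charges $28.3\%$.

### 3.2 Comparison with conventional linear shrinkage

Define the rescaled ridge estimator

$$
\Psi_z=\Big(\frac{S}{n-1-d(z)}+zI_N\Big)^{-1}. \tag{11}
$$

The map $z\mapsto z(n-1-d(z))/n$ is a bijection of $[0,\infty)$. Thus every matrix $(\hat\Sigma+tI_N)^{-1}$ with $t\geq 0$ is a deterministic multiple of some $\Psi_z$. Below, $\|\cdot\|$ is the operator norm.

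**Proposition 3.** *For each $\varepsilon\in(0,1)$ there are constants $C_\varepsilon,T_\varepsilon$ with the following property. For normal returns with $T\ge T_\varepsilon$ and $N\le(1-\varepsilon)T$, and for all $\Sigma$ and $z\geq 0$,*
$$
\mathbb E\big\|\Sigma^{1/2}(\Phi_z-\Psi_z)\Sigma^{1/2}\big\|^2\le C_\varepsilon T^{-2}.
$$
*Replacing each $\Phi_{z_k}$ by $\Psi_{z_k}$ in (5) changes $\mathcal V$ by at most $C_\varepsilon(1+\|a\|_1)^2(\theta^2+N/T)/T$.*

## 4 Nonlinear shrinkage

### 4.1 EU-optimal nonlinear shrinkage

Define the $N\times K$ matrix $P$ and the $K\times K$ matrix $Q$ by

$$
P_{ik}=p_i(z_k),\qquad Q_{kl}=\sum_ib_i\,y_i^{kl}\big(1+\psi_i(y^{kl})\big),\qquad y_i^{kl}=P_{ik}P_{il}. \tag{12}
$$

We call $f=Pa$ the profile of $\hat w_a$, because $\mathbb E[\hat w_a]=\gamma^{-1}V\operatorname{diag}(f_i/\lambda_i)V'\mu$. This is also the meaning of $f$ in LVV's approximation. The next result is the exact counterpart of their Proposition 5.

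**Proposition 4.** *Let returns be normal, with $T\ge N+5$, $\mu\neq0$, and any positive-definite $\Sigma$.*

1. *For every $a\in\mathbb R^K$,*
$$
\mathcal V(\hat w_a)=2a'P'q-a'Qa. \tag{13}
$$
*If the $\lambda_i$ are distinct and $K\ge N$, every profile $f\in\mathbb R^N$ is attained.*

2. *The matrix $Q$ is positive definite. The optimal weights and their value are*
$$
a^\star=Q^{-1}P'q,\qquad \mathcal V(\hat w_{a^\star})=q'PQ^{-1}P'q>0. \tag{14}
$$
*The two levels $\{0,z\}$ already give $\mathcal V(\hat w_{a^\star})>\mathcal V_{\rm KZ}$, for all $z$ outside a discrete subset of $(0,\infty)$.*

3. *If $a\ge0$, then $\mathcal V(\hat w_a)\ge\mathcal V_{\rm LVV}(Pa)$. The inequality is strict if a positive level has positive weight.*

4. *Let $g=P\pi$ with $\pi\ge0$ and $g_i\le R_i$ for all $i$. The weights $a_k=\pi_k\beta\big(1-\frac{d(z_k)}{n-1}\big)$ give*
$$
\mathcal V(\hat w_a)\ge J(g)+\frac{\beta}{n-1}\sum_k\pi_kd(z_k)\sum_i(1-P_{ik})q_i. \tag{15}
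$$
*One can take $g=R$, with at most $N+1$ levels, in each of two cases:*

   *(a) $q_i=h(\lambda_i)$ for a positive operator monotone function $h$ on $(0,\infty)$;*

   *(b) $q_1>\dots>q_N>0$, and $\min_i\lambda_i/\lambda_{i+1}$ exceeds a threshold depending on $q$ and $T$.*

   *In both cases $\mathcal V(\hat w_a)\geq J(R)$, strictly unless the $q_i$ are all equal.*

Part 3 proves, for (5), the conservatism that LVV suggest in their Remark 5. Case (a) includes $q_i=c_0+c_1\lambda_i^{\alpha}$ with $c_0\geq0$, $c_1>0$, and $0\le\alpha\le1$. In particular it includes $q_i\propto\lambda_i$, the average pattern under the prior of Kozak et al. (2020). The weights in Part 4 do not require evaluating the series (6).

### 4.2 Comparison with all eigenvalue-shrinkage portfolios

An *eigenvalue-shrinkage portfolio* is any portfolio $\gamma^{-1}\Phi(S)\hat\mu$ in which $\Phi$ is symmetric, rotation equivariant, and square integrable. The function $\Phi$ may be selected with knowledge of $(\mu,\Sigma)$. This class contains (1), (5), and ridge mixtures with deterministic weights. For distinct eigenvalues, define a symmetric matrix $B$ by

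$$
f'Bf=\sum_ib_i\bigg[f_i^2+\frac1n\sum_{j\ne i}\Big(\frac{\lambda_jf_i-\lambda_if_j}{\lambda_i-\lambda_j}\Big)^2\bigg]. \tag{16}
$$

**Proposition 5.** *Let returns be normal, with $\mu\ne0$ and distinct $\lambda_i$.*

1. *Every eigenvalue-shrinkage portfolio satisfies $\mathcal V\le q'B^{-1}q$. For the profile $f^\star=B^{-1}q$, each $f_i^\star/\lambda_i$ is an average of the $R_j/\lambda_j$ with positive weights. In particular, $f_i^\star>0$.*
2. *For any $2N$ distinct levels, there is a constant $C$, depending only on them and on $\Lambda$, such that*
$$
\mathcal V(\hat w_{a^\star})\ge q'B^{-1}q-C\,\frac{\theta^2+N/T}{T^2}.
$$
3. *Fix $(\mu,\Sigma)$ and these levels. There is $c>0$ such that, for all sufficiently large $T$,*
$$
\mathcal V(\hat w_{a^\star})\ge\sup_{\delta\in\mathbb R^N}\mathcal V(\hat w_\delta)+\frac cT.
$$

Equation (16) displays what (2) omits. It is costly to treat two PCs differently when their variances are close, because the sample cannot separate them.

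**Remark 1.** Some restriction in Part 4 of Proposition 4 is unavoidable. As $\Lambda\to I_N$, the vector $f^\star$ stays bounded and (16) forces its entries together. The upper bound is then at most $\theta^4/(\theta^2+N/T)+o(1)$. For $N=25$, $T=120$, and $q=(0.1,0,\dots,0)'$, this is about $0.032$, while $J(R)\approx0.091$. No eigenvalue-shrinkage portfolio attains LVV's value in that market.

## 5 Elliptical returns

Now let $r_t=\mu+\sqrt{\tau_t}\,\Sigma^{1/2}\zeta_t$. The $\zeta_t$ are i.i.d. standard normal vectors. The $\tau_t>0$ are i.i.d., independent of the $\zeta_t$, and have mean one. Define

$$
\tilde\mu=\frac{\sum_tr_t/\tau_t}{\sum_t1/\tau_t},\qquad \tilde S=\sum_t\frac{(r_t-\tilde\mu)(r_t-\tilde\mu)'}{\tau_t}. \tag{17}
$$

When the scales are unobserved we estimate them, in the spirit of Tyler (1987) and El Karoui (2010). Let $x_t$ contain the first $\ell=\lfloor T^{1/3}\rfloor$ entries of $r_t$, with sample mean $\bar x$ and sample covariance matrix $\hat C$. Set

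$$
\hat\tau_t=\frac1\ell(x_t-\bar x)'\hat C^{-1}(x_t-\bar x).
$$

Let $(\check\mu,\check S)$ be (17) computed with $\hat\tau_t$, and put $\check w_a=\gamma^{-1}\sum_ka_k\Psi_{z_k}(\check S)\check\mu$.

**Proposition 6.** *For elliptical returns, the following holds.*

1. *If the scales are observed and (5) uses $(\tilde\mu,\tilde S)$, Proposition 4 holds exactly with $b_i=q_i+\sigma^2$, where $\sigma^2=\mathbb E[(\sum_t1/\tau_t)^{-1}]\le1/T$.*

2. *Fix a law of $\tau$ with $\mathbb E[\tau^2]<\infty$ and $\omega=\mathbb E[1/\tau]<\infty$. Let $T\to\infty$ and $N/T\to c\in(0,1)$, with $\theta^2$ and $\|a\|_1$ bounded. The covariance matrices and levels may vary arbitrarily. Then*
$$
2\gamma U(\check w_a)=2a'P'q-a'Qa+o_{\mathbb P}(1),
$$
*where $Q$ is computed with $b_i=q_i+1/(\omega T)$.*

3. *In the setting of Part 2, suppose case (a) of Proposition 4 holds for each $T$. Let $g_i=q_i/(\alpha_1q_i+\alpha_2/T)$ with $\alpha_1\ge1$ and $\alpha_2\ge1/\omega$. Suitable levels and weights give $2\gamma U(\check w_a)\ge J(g)-o_{\mathbb P}(1)$.*

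**Remark 2.** LVV's elliptical value is $J(g)$ with $\alpha_1=k_2/k_1^2$ and $\alpha_2=k_3/k_1^2$, where $k_1,k_2,k_3$ are their fat-tail constants. Their implementation uses the limits $(\eta,\varphi,\eta)$, which satisfy $\varphi\ge\eta^2$ and $\mathbb E[(1-c+c\eta\tau)^{-1}]=1$; see their Equations (35)–(36). Convexity of $1/x$ gives $1\le1-c+c\omega/\eta$, so $\eta\le\omega$. Part 3 therefore covers their value at these limits. Since $\omega\geq1$, it also covers the normal value, which has no fat-tail penalty.

## 6 Conclusion

Under normality, EU-optimal eigenvalue shrinkage can be carried out without a distributional approximation. Averaging over added noise yields an exact utility, explicit optimal weights, and finite-sample guarantees for the portfolio actually held. We have not analyzed estimated weights or the case $T<N+5$. An exact finite-sample formula for elliptical returns with unobserved scales also remains to be found.

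## Supplementary material: Proofs of theoretical results

We work in the population eigenbasis, so $\Sigma=\Lambda$, and put $\nu=\Lambda^{-1/2}\mu$. We can write $S=Y'Y$ with $Y=X\Lambda^{1/2}$, where $X$ is an $n\times N$ standard normal matrix independent of $\hat\mu$. Let $W=X'X$ and $G=G(X)=mW^{-1}$. The inverse Wishart moments (Haff, 1979) give, for symmetric $A$,

$$
\mathbb E[G]=I,\qquad \operatorname{Var}[\operatorname{tr}(AG)]=\frac{2m\operatorname{tr}(A^2)+2(\operatorname{tr}A)^2}{(m+1)(m-2)}. \tag{S1}
$$

For an eigenvalue-shrinkage portfolio, let $M=\Lambda^{1/2}\Phi\Lambda^{1/2}$. Changing the signs of columns of $X$ shows that $\mathbb E[M]$ and $\mathbb E[M^2]$ are diagonal. The same holds for the expected product of two such matrices. The vector $\Lambda^{-1/2}\hat\mu$ is independent of $M$, with mean $\nu$ and covariance $I/T$. Hence

$$
\mathcal V=2\sum_iq_i\,\mathbb E[M_{ii}]-\sum_ib_i\sum_j\mathbb E[M_{ij}^2]. \tag{S2}
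$$

### Proof of Proposition 1

Here $J(R)=\beta R_1q_1(n-2)/(n-1)>0$. The intensities do not depend on $\Lambda$, and $1-\delta_i$ is a positive multiple of $\mathbb 1_{i=1}-1/(n-1)$.

At $\Lambda=I$, the sample eigenvectors are uniformly distributed and independent of the sample eigenvalues. Thus $\mathbb E[\mu'\hat w_\delta]$ has the sign of

$$
\mathbb E[\hat\lambda_1^{-1}]-\frac{\mathbb E[\operatorname{tr}\hat\Sigma^{-1}]}{n-1}\le\frac{nN}{nN-2}-\frac{nN}{m(n-1)}.
$$

We used $\hat\lambda_1\ge\operatorname{tr}\hat\Sigma/N$ and $n\operatorname{tr}\hat\Sigma\sim\chi^2_{nN}$. The right side is negative because $3\le m\le N$.

The sample eigenvalues are almost surely distinct, and near $\Lambda=I$ the shrunk inverse is bounded by a multiple of $\|W^{-1}\|$. By dominated convergence, the expected return remains negative near $I$. So does the EU. ∎

### Proof of Proposition 2

Let $(X,X^*)$ be jointly normal standard $n\times N$ matrices, with independent pairs of rows and $\mathbb E[X_{ti}X^*_{tj}]=\Gamma_{ij}$. A star denotes evaluation at $X^*$. For $\Gamma=\operatorname{diag}(\rho)$ with $0<\rho_i\leq1$ and $y_i=\rho_i^2$, define

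$$
c_{ij}(y)=\frac{\operatorname{Cov}(G_{ij},G^*_{ij})}{\rho_i\rho_j}.
$$

**Lemma 1.** *The functions $H$ and $c_{ij}$ are power series with nonnegative coefficients, convergent on $[0,1]^N$. They satisfy*

$$
c_{ii}=\partial_i(y_iH_i),\qquad c_{ij}=\frac{y_iH_i-y_jH_j}{2(y_i-y_j)}\quad(i\ne j), \tag{S3}
$$

$$
\sum_j(1-y_j)c_{ij}+\frac m2H_i=1, \tag{S4}
$$

$$
\Big|c_{ij}-\frac{1+\mathbb 1_{i=j}}2H_i\Big|\le\frac2m\,c_{ij}. \tag{S5}
$$

**Proof of Lemma 1.** Put $L=\log\det W$, $u_i=XW^{-1}e_i$, and $\partial_{ti}=\partial/\partial X_{ti}$. Direct differentiation gives

$$
\partial_{ti}L=2(u_i)_t,\qquad \sum_t\partial_{tj}(u_i)_t=G_{ij}. \tag{S6}
$$

The second derivatives of $L$ are bounded by $4\|W^{-1}\|$, which is square integrable since $m\ge3$. The singular matrices have codimension $m+2$, so almost every line parallel to an axis avoids them. Thus $L$ belongs to the Gaussian Sobolev space of order two.

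Write $\langle g,h\rangle_\Gamma=\mathbb E[g(X)h(X^*)]$. We use two standard facts. Price's (1958) identity states that

$$
\partial_{\Gamma_{ij}}\langle g,h\rangle_\Gamma=\sum_t\langle\partial_{ti}g,\partial_{tj}h\rangle_\Gamma.
$$

Mehler's expansion states that $\langle g,h\rangle_{\operatorname{diag}(\rho)}=\sum_\alpha\rho^\alpha\,\mathbb E[g_\alpha h_\alpha]$, where $g_\alpha$ is the Hermite component of degree $\alpha_i$ in column $i$. In particular, this bilinear form is positive semidefinite for $\rho\ge0$.

*Step 1: identification of $H$.* Since $L(XO)=L(X)$ for orthogonal $O$, the covariance $\operatorname{Cov}(L,L^*)$ depends only on the squared singular values $y$ of $\Gamma$. Since $L$ is even in every column, this covariance is a power series in $y$. Its coefficients are nonnegative and sum to $\operatorname{Var}(L)$.

Let $\Gamma$ be diagonal and $\mathsf Y=\Gamma^2$. Given $X$, the matrix $W^*$ is noncentral Wishart. By Muirhead (1982, Theorem 10.3.7),

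$$
\frac{\mathbb E[e^{tL^*}\mid X]}{\mathbb E[e^{tL}]}=\det(I-\mathsf Y)^t\,{}_1F_1\big(-t;\tfrac n2;-\tfrac12W\mathsf Y(I-\mathsf Y)^{-1}\big).
$$

Integrate against $e^{sL}$ and apply Euler's transformation (ibid., Theorems 7.3.4 and 7.4.3). For small $s,t,y$ this recovers the formula of Genest et al. (2025):

$$
\frac{\mathbb E[e^{sL+tL^*}]}{\mathbb E[e^{sL}]\,\mathbb E[e^{tL}]}
=\det(I-\mathsf Y)^t\,{}_2F_1\big(\tfrac n2+s,-t;\tfrac n2;-\mathsf Y(I-\mathsf Y)^{-1}\big)
=\sum_\kappa\frac{(-s)_\kappa(-t)_\kappa}{(n/2)_\kappa}\frac{C_\kappa(y)}{|\kappa|!}.
$$

Here $(c)_\kappa=\prod_{(i,j)\in\kappa}(c+x_{ij})$. The mixed derivative at $s=t=0$ gives $\operatorname{Cov}(L,L^*)=H(y)$ near zero. The two power series therefore coincide on the whole cube.

In the remaining steps we take the $y_i$ distinct and in $(0,1)$. Other cases follow by continuity.

*Step 2: proof of (S3).* Let $\mathcal D=\sum_t(X_{ti}-\partial_{ti})\partial_{tj}$. By (S6), $\mathcal DL=2(\mathbb 1_{i=j}-G_{ij})$. For polynomials $g,h$, Gaussian integration by parts and Price's identity give

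$$
\langle\mathcal Dg,h\rangle=\sum_l\Gamma_{il}\,\partial_{\Gamma_{jl}}\langle g,h\rangle,\qquad
\langle g,\mathcal Dh\rangle=\sum_l\Gamma_{li}\,\partial_{\Gamma_{lj}}\langle g,h\rangle.
$$

Apply both identities to the Hermite partial sums of $L$. These converge in the Sobolev norm, and their covariance functions are partial sums of $H$. In the limit,

$$
4\operatorname{Cov}(G_{ij},G_{ij}^*)=\partial_s\partial_t\,\langle L,L\rangle_{(I+se_je_i')\Gamma(I+te_ie_j')}\Big|_{s=t=0}. \tag{S7}
$$

For $i=j$, the right side is $(\rho_i\partial_{\rho_i})^2H=4y_i\partial_i(y_iH_i)$.

For $i\ne j$, regard $H$ as a function of $y_i+y_j$ and $y_iy_j$, with derivatives $H_+$ and $H_\times$. Then

$$
H_+=\frac{y_iH_i-y_jH_j}{y_i-y_j},\qquad H_i=H_++y_jH_\times.
$$

These two arguments are the squared Frobenius norm and the squared determinant of the $\{i,j\}$ block of $\Gamma$. In (S7) the determinant is constant, and the squared norm is $\rho_i^2(1+s^2+t^2)+(\rho_j+st\rho_i)^2$. The right side of (S7) is therefore $2\rho_i\rho_jH_+$, which proves (S3).

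For $i\ne j$, the entry $G_{ij}$ is odd in columns $i,j$ and even in the others. Mehler's expansion then shows that $c_{ij}$ is a power series in $y$ with nonnegative coefficients. For $c_{ii}$, this follows from (S3). The sums of the coefficients are finite because (S1) gives

$$
c_{ii}(\mathbf 1)=\frac2{m-2},\qquad c_{ij}(\mathbf 1)=\frac{m}{(m+1)(m-2)}\quad(i\neq j). \tag{S8}
$$

*Step 3: proof of (S4).* Let $X_j$ denote column $j$. Given $X$, the vector $X_j^*-\rho_jX_j$ is centered normal with covariance $(1-y_j)I_n$. Integration by parts and (S6) yield

$$
(1-y_j)\,\mathbb E[G_{ij}G^*_{ij}]=\mathbb E[G_{ij}(X_j^*-\rho_jX_j)'u_i^*]=\mathbb 1_{i=j}-\rho_j\,\mathbb E[G_{ij}X_j'u_i^*].
$$

Divide by $\rho_j$ and sum over $j$. We have $\sum_jG_{ij}X_j=mu_i$, and Price's identity gives $\mathbb E[u_i'u_i^*]=\rho_iH_i/2$. Hence

$$
\frac{1-y_i}{\rho_i}+\rho_i\sum_j(1-y_j)c_{ij}=\frac1{\rho_i}-\frac m2\rho_iH_i,
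$$

which is (S4).

*Step 4: proof of (S5).* Differentiate (S4) in $y_j$. Every $c_{il}$ is nondecreasing, so

$$
0\le H_{ij}\le\frac2m\,c_{ij}\quad\text{for all }i,j. \tag{S9}
$$

Since $c_{ii}-H_i=y_iH_{ii}$, this settles the case $i=j$.

For $i\ne j$, put $F_{tu}=\partial_{ti}\partial_{uj}L$. Price's identity and the block description in Step 2 give

$$
\sum_{t,u}\langle F_{tu},F_{tu}\rangle=\partial_{\Gamma_{ii}}\partial_{\Gamma_{jj}}\langle L,L\rangle=4\rho_i\rho_jH_{ij},
$$

$$
\sum_{t,u}\langle F_{tu},F_{ut}\rangle=\partial_{\Gamma_{ij}}\partial_{\Gamma_{ji}}\langle L,L\rangle=-2\rho_i\rho_jH_\times.
$$

The Cauchy–Schwarz inequality gives $|H_\times|\le2H_{ij}$. Thus $|c_{ij}-H_i/2|=y_j|H_\times|/2\le H_{ij}$, and (S9) gives (S5). ∎

We now prove the proposition. By (S3), $\psi_i=\sum_jy_jc_{ij}$.

**Part 1.** Let $D=\operatorname{diag}(p_i(z))$ and $X_z=XD^{1/2}+Z(I-D)^{1/2}$. This matrix is standard normal, and $Y+\sqrt zZ=X_z(\Lambda+zI)^{1/2}$. Therefore

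$$
M_z:=\Lambda^{1/2}\Phi_z\Lambda^{1/2}=D^{1/2}\,\mathbb E[G(X_z)\mid X]\,D^{1/2},
$$

and $\mathbb E[M_z]=D$.

Construct $X_{z'}$ with an independent copy of $Z$, even if $z'=z$. The matrices $X_z$ and $X_{z'}$ are independent given $X$. Their column correlations are $\rho_i=\sqrt{p_i(z)p_i(z')}$. Hence

$$
\mathbb E[(M_z)_{ij}(M_{z'})_{ij}]=y_i\mathbb 1_{i=j}+y_iy_jc_{ij}(y). \tag{S10}
$$

Summing over $j$ proves (8).

**Part 2.** Equations (S4) and (S5) imply $H_i>0$. They also allow us to write $c_{ij}=\frac12(1+\mathbb 1_{i=j})H_i\chi_j$ with $\chi_j\in[\frac m{m+2},\frac m{m-2}]$. Dividing $\psi_i$ by the left side of (S4) gives

$$
\psi_i=\frac{\sum_j(1+\mathbb 1_{i=j})\,y_j\chi_j}{m+\sum_j(1+\mathbb 1_{i=j})(1-y_j)\chi_j}.
$$

When all $\chi_j=1$, the numerator is $s_i$ and the denominator is $n-s_i$. In general, each differs from that value by a factor in $[\frac m{m+2},\frac m{m-2}]$. This proves (9).

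**Part 3.** Let the $\xi_j$ be independent Bernoulli variables with means $y_j$. Every monomial satisfies $y^\alpha\le\mathbb E[\xi^\alpha]$, so $\psi_i(y)\le\mathbb E[\psi_i(\xi)]$. Put

$$
\phi(x)=\frac{x}{(x+1)(x-2)}=\frac{1/3}{x+1}+\frac{2/3}{x-2},\qquad x>2.
$$

This function is convex and at least $1/x$.

Suppose $\xi$ has $k$ ones. Setting variables to zero in (6) gives the function $H$ of the problem with $k$ columns. There are two cases.

- If $\xi_i=1$, then (S8) for that problem gives $1+\psi_i(\xi)=(n-1)\phi(n-1-k)$.
- If $\xi_i=0$, then (7), together with (S4) for that problem, gives $1+\psi_i(\xi)=1+\frac12\sum_j\xi_jH_j=(n-1)/(n-1-k)$.

In both cases, $1+\psi_i(\xi)\le(n-1)\,\phi\big(m+\sum_j(1-\xi_j)\big)$.

A Bernoulli variable precedes the Poisson variable of equal mean in convex order, and this order is preserved by independent sums. Thus

$$
1+\psi_i(y)\le(n-1)\,\mathbb E[\phi(m+\Pi)],\qquad \Pi\sim\text{Poisson}(N-s).
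$$

Since $n-1-s=m+(N-s)$, the Poisson summation-by-parts identity gives

$$
(n-1-s)\,\mathbb E[\phi(m+\Pi)]=\mathbb E[m\phi(m+\Pi)+\Pi\phi(m+\Pi-1)],
$$

where the last term is zero when $\Pi=0$. The function $(x-1)\phi(x)$ is decreasing. For an integer $j\ge1$, it follows that

$$
m\phi(m+j)+j\phi(m+j-1)\le(m-1)\phi(m)\Big[\frac m{m+j-1}+\frac j{m+j-2}\Big]\le m\phi(m).
$$

The last inequality reduces to $(m-1)(m+j-1)\le m(m+j-2)$, which is $j\ge1$. As $m\phi(m)=1/\beta$, we obtain (10). The case $k=N$ gives equality at $\mathbf 1$. ∎

### Proof of Proposition 3

Write $\tilde Y=Y+\sqrt zZ$, $A=(\tilde Y'\tilde Y)^{-1}$, $W_z=X_z'X_z$, and $n_z=n-1-d(z)$. Integration by parts in $Z$, using $\tilde Y'\tilde YA=I$ and (S6), gives

$$
Y'\mathbb E_Z[\tilde YA]=I-z\Phi_z,\qquad
\mathbb E_Z[\tilde YA]=\frac1mY\Phi_z-z\,\mathbb E_Z\big[\tilde YA\big((\operatorname{tr}A)I+A\big)\big].
$$

The variable $z\operatorname{tr}A=\operatorname{tr}((I-D)W_z^{-1})$ has mean $n_z/m-1$. Let $\Delta$ be this variable minus its mean, and put $\mathcal E=\mathbb E_Z[\tilde YA(\Delta I+zA)]$. Eliminating $\mathbb E_Z[\tilde YA]$ from the two identities yields

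$$
\Phi_z-\Psi_z=\frac m{n_z}\Psi_zY'\mathcal E.
$$

Since $\Psi_zS\Psi_z\preceq n_z^2S^{-1}$, we have $\|\Lambda^{1/2}\Psi_zY'\|\le n_z\|W^{-1}\|^{1/2}$. Moreover,

$$
\mathcal E\Lambda^{1/2}=\mathbb E_Z\big[X_zW_z^{-1}\big(\Delta I+(I-D)W_z^{-1}\big)\big]D^{1/2}.
$$

Jensen's inequality now gives

$$
\mathbb E\|\Lambda^{1/2}(\Phi_z-\Psi_z)\Lambda^{1/2}\|^2\le2m^2\,\mathbb E\big[\|W^{-1}\|\,\|W_z^{-1}\|\,(\Delta^2+\|W_z^{-1}\|^2)\big]. \tag{S11}
$$

By Halko et al. (2011, Proposition 10.4),

$$
\mathbb P\Big(\|W^{-1}\|^{1/2}\ge\frac{e\sqrt n}{m+2}\,t\Big)\le t^{-(m+1)},\qquad t\ge1, \tag{S12}
$$

and the same bound holds for $W_z$. Under our assumptions $m$ is of order $T$, and (S1) gives $\mathbb E[\Delta^2]=O_\varepsilon(T^{-2})$.

Consider the event on which both norms are below the threshold with $t=2$. There they are $O_\varepsilon(1/T)$, so this event contributes $O_\varepsilon(T^{-2})$ to (S11). Its complement has exponentially small probability. By (S12), the second moment of the integrand is at most polynomial in $T$. The Cauchy–Schwarz inequality therefore makes the remaining contribution negligible, which proves the first claim.

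For the second, let $M$ and $\bar M$ be the matrices in (S2) for the two portfolios. Their values differ by at most

$$
2\theta^2\,\mathbb E\|M-\bar M\|+(\theta^2+N/T)\,\mathbb E\big[\|M-\bar M\|\,(\|M\|+\|\bar M\|)\big].
$$

In $L^2$, the norms $\|M\|$ and $\|\bar M\|$ are $O_\varepsilon(\|a\|_1)$ by (S12). The norm $\|M-\bar M\|$ is $O_\varepsilon(\|a\|_1/T)$ by the first claim. ∎

### Proof of Proposition 4

**Part 1.** Substituting (S10) into (S2) gives (13). Let

$$
F_a(\lambda)=\sum_k\frac{a_k}{\lambda+z_k},\qquad\text{so that}\qquad (Pa)_i=\lambda_iF_a(\lambda_i).
$$

With $N$ levels, the numerator of $F_a$ has degree at most $N-1$. It cannot vanish at $N$ distinct points unless $a=0$. Thus $P$ has rank $N$ when $K\geq N$.

**Part 2.** We have $a'Qa=\sum_{i,j}b_i\mathbb E[M_{ij}^2]\geq 0$. If this vanishes, then $\sum_ka_k\Phi_{z_k}(S)=0$ for almost every $S$. Taking expectations under the covariance matrix $\lambda I$ gives $F_a(\lambda)=0$ for all $\lambda>0$, so $a=0$. Hence $Q$ is positive definite, and (14) follows because $P'q\ne0$.

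With the single level $0$, the equality case of (10) shows that the optimal value is $\mathcal V_{\rm KZ}$. It is attained at some $a_0>0$. Adding the level $z$ improves it strictly unless the derivative in the new weight vanishes, that is, unless

$$
\sum_iq_ip_i(z)=a_0\sum_ib_ip_i(z)\big(1+\psi_i(p(z))\big). \tag{S13}
$$

The function $p_i$ is the Laplace transform of $\lambda_ie^{-\lambda_it}$. The left side of (S13) is therefore the transform of a density that is $O(e^{-\lambda_Nt})$.

By Lemma 1, the right side is a summable nonnegative combination of monomials in the $p_i$. It includes $p_N^2$ with a positive coefficient, since $c_{NN}(0)=2/n$. It is thus the transform of an integrable density bounded below by a positive multiple of $te^{-\lambda_Nt}$. The two sides are distinct analytic functions on $(0,\infty)$, so they agree only on a discrete set.

**Part 3.** By (S8), formula (2) can be written as

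$$
\mathcal V_{\rm LVV}(f)=2f'q-\sum_ib_i\Big(f_i^2+\sum_jc_{ij}(\mathbf 1)f_if_j\Big).
$$

Let $a\ge0$ and $f=Pa$. Since $c_{ij}(y)\le c_{ij}(\mathbf 1)$,

$$
a'Qa\le\sum_ib_i\Big(f_i^2+\sum_jc_{ij}(\mathbf 1)\Big(\sum_ka_kP_{ik}P_{jk}\Big)^2\Big).
$$

Finally, $\sum_ka_kP_{ik}P_{jk}\le\min(f_i,f_j)$, strictly if a positive level has positive weight.

**Part 4.** Put $t_k=\beta\big(1-\frac{d(z_k)}{n-1}\big)>0$. Since $\sum_jy_j^{kl}\le d(z_l)$, inequality (10) gives $1+\psi_i(y^{kl})\le1/t_l$. With $a_k=\pi_kt_k$,

$$
a'Qa\le\sum_{k,l}a_k\pi_l\sum_ib_iP_{ik}P_{il}=\sum_ka_k\sum_iP_{ik}\,b_ig_i\le a'P'q.
$$

Therefore

$$
\mathcal V(\hat w_a)\ge a'P'q=\beta\Big(g'q-\frac1{n-1}\sum_k\pi_kd(z_k)\sum_iP_{ik}q_i\Big).
$$

This is (15), because $\sum_k\pi_kd(z_k)=\sum_ig_i$.

In case (a), the function $h/(h+1/T)$ is operator monotone, positive, and at most one. By Löwner's representation (Schilling et al., 2012, Chapters 6 and 12), every such function equals

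$$
\int_{[0,\infty)}\frac{\lambda}{\lambda+z}\,\pi(dz)
$$

for a positive measure $\pi$ of mass at most one. The mean of a probability measure on a subset of $\mathbb R^N$ lies in the convex hull of that subset. By Carathéodory's theorem, we may thus replace $\pi$ by a measure with at most $N+1$ atoms, keeping its mass and the values at $\lambda_1,\dots,\lambda_N$. This gives $R=P\pi$.

In case (b), take $z_k=\sqrt{\lambda_k\lambda_{k+1}}$ for $k<N$ and $z_N=0$. As the eigenvalue ratios grow, $P_{ik}\to\mathbb 1_{i\le k}$. Hence $(P^{-1}R)_k\to R_k-R_{k+1}>0$, where $R_{N+1}=0$.

In either case, the last term of (15) vanishes only if $\pi$ is concentrated on the level $0$. That forces $R$, and hence $q$, to be constant. ∎

### Proof of Proposition 5

**Part 1.** Let $f_i=\mathbb E[M_{ii}]$. By equivariance, the mean of $\Phi$ under the covariance matrix $O\Lambda O'$ is $O\operatorname{diag}(f_i/\lambda_i)O'$.

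Differentiate along rotations in the $(i,j)$ plane. This is permitted because $\Phi$ is square integrable and Wishart likelihood ratios are differentiable in $L^2$. The derivative of $\mathbb E[\Phi_{ij}]$ is $f_i/\lambda_i-f_j/\lambda_j$. The score is $(\lambda_i-\lambda_j)S_{ij}/(\lambda_i\lambda_j)$, with variance $n(\lambda_i-\lambda_j)^2/(\lambda_i\lambda_j)$. By the Cauchy–Schwarz inequality,

$$
\mathbb E[M_{ij}^2]\ge\frac1n\Big(\frac{\lambda_jf_i-\lambda_if_j}{\lambda_i-\lambda_j}\Big)^2.
$$

Equation (S2) then gives

$$
\mathcal V\le2f'q-f'Bf-\sum_ib_i\operatorname{Var}(M_{ii})\le q'B^{-1}q. \tag{S14}
$$

The matrix $B$ is positive definite with strictly negative off-diagonal entries, so all entries of $B^{-1}$ are positive. The difference terms in (16) vanish at $f=\lambda:=(\lambda_1,\dots,\lambda_N)'$, so $(B\lambda)_j=b_j\lambda_j$. Consequently,

$$
\frac{f_i^\star}{\lambda_i}=\sum_j\frac{(B^{-1})_{ij}b_j\lambda_j}{\lambda_i}\cdot\frac{R_j}{\lambda_j},
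$$

where the weights are positive and sum to one.

**Part 2.** Choose $a\in\mathbb R^{2N}$ such that $F_a(\lambda_i)=f_i^\star/\lambda_i$ and $F_a'(\lambda_i)=0$ for all $i$. This linear system is invertible, because a nonzero numerator of degree at most $2N-1$ cannot have $N$ double roots. Since $0<f_i^\star/\lambda_i\le1/\lambda_N$, the norm $\|a\|_1$ is bounded in terms of $\Lambda$ and the levels.

By (9), $|\psi_i(y)-s_i/n|\le C_N/T^2$ on the cube. Hence

$$
a'Qa=\sum_ib_i\Big[(f_i^{\star})^2+\frac1n\sum_j(1+\mathbb 1_{i=j})\Big(\sum_ka_kP_{ik}P_{jk}\Big)^2\Big]+O\Big(\frac{\sum_ib_i}{T^2}\Big).
$$

For $j=i$, the inner sum equals $-\lambda_i^2F_a'(\lambda_i)=0$. For $j\ne i$, partial fractions show that it equals $-(\lambda_jf_i^\star-\lambda_if_j^\star)/(\lambda_i-\lambda_j)$. The main term is therefore $(f^\star)'Bf^\star$. The claim follows from (13) and the optimality of $a^\star$.

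**Part 3.** Portfolio (1) satisfies $\Phi(tS)=\Phi(S)/t$. Differentiate its mean along the covariance matrices $t\Lambda$ at $t=1$. The score $(\operatorname{tr}W-nN)/2$ has variance $nN/2$, so $\operatorname{Var}(M_{ii})\ge2f_i^2/(nN)$.

Since $1/T\le b_i\le\theta^2+1$, there is a constant $C'$, independent of $T$, such that $f'Bf\le C'\sum_ib_if_i^2$. Inequality (S14) gives

$$
\sup_\delta\mathcal V(\hat w_\delta)\le\frac{q'B^{-1}q}{1+2/(C'nN)}.
$$

Also, $q'B^{-1}q\ge\sum_iq_i^2/(C'b_i)$ is bounded away from zero. The supremum thus falls short of $q'B^{-1}q$ by at least a positive multiple of $1/T$. Combining this with Part 2 proves the claim. ∎

### Proof of Proposition 6

**Part 1.** Given the scales, (17) consists of the least-squares estimate and the residual matrix in the normal linear model

$$
r_t/\sqrt{\tau_t}=\mu/\sqrt{\tau_t}+\Sigma^{1/2}\zeta_t.
$$

Hence $\tilde S$ is Wishart with $n$ degrees of freedom and scale $\Sigma$, and it is independent of $\tilde\mu$ and the scales. Moreover,

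$$
\Lambda^{-1/2}\tilde\mu=\nu+\Big(\sum_t1/\tau_t\Big)^{-1/2}\zeta,
$$

with $\zeta$ standard normal and independent of $\tilde S$ and the scales. Thus (S2) holds with $b_i=q_i+\sigma^2$, and the proof of Proposition 4 applies with $\sigma^2$ in place of $1/T$. The harmonic mean is at most the arithmetic mean, so $\sigma^2\le1/T$.

**Part 2.** *Step 1: the scales.* We show that $\epsilon=\max_t|\tau_t/\hat\tau_t-1|$ tends to zero in probability. By affine invariance of $\hat\tau_t$, we may take $x_t=\sqrt{\tau_t}\,\xi_t$ with $\xi_t$ standard normal in $\mathbb R^\ell$. Then

$$
\mathbb E\Big\|\frac1T\sum_tx_tx_t'-I\Big\|_F^2\le\frac{\mathbb E[\tau^2]\,\ell(\ell+2)}T\to0,\qquad \mathbb E|\bar x|^2=\frac\ell T.
$$

It follows that $\|\hat C-I\|=o_{\mathbb P}(1)$. Chi-square tail bounds and a union bound give $\max_t\big||\xi_t|^2/\ell-1\big|=o_{\mathbb P}(1)$. Since $\mathbb E[1/\tau]<\infty$, we have $\max_t1/\tau_t=o_{\mathbb P}(T)$. Hence $\max_t|\bar x|^2/(\ell\tau_t)=o_{\mathbb P}(1)$. These three facts imply $\epsilon=o_{\mathbb P}(1)$.

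*Step 2: reduction to normal variables.* For every vector $v$,

$$
v'\tilde Sv=\min_{u\in\mathbb R}\sum_t\frac{(v'r_t-u)^2}{\tau_t},
$$

and likewise for $\check S$. Therefore $(1-\epsilon)\tilde S\preceq\check S\preceq(1+\epsilon)\tilde S$. When $\epsilon<1$, this gives, for all $z$,

$$
(1+\epsilon)^{-1}\Psi_z(\tilde S)\preceq\Psi_z(\check S)\preceq(1-\epsilon)^{-1}\Psi_z(\tilde S).
$$

Write $\Lambda^{-1/2}\tilde S\Lambda^{-1/2}=X'X=W$. By (S12), $\|\Lambda^{1/2}\Psi_z(\tilde S)\Lambda^{1/2}\|\le n\|W^{-1}\|=O_{\mathbb P}(1)$. Next,

$$
\check\mu-\tilde\mu=\frac{\sum_t(1/\hat\tau_t-1/\tau_t)(r_t-\tilde\mu)}{\sum_t1/\hat\tau_t}.
$$

The Cauchy–Schwarz inequality gives

$$
|\Lambda^{-1/2}(\check\mu-\tilde\mu)|\le\frac{\epsilon}{1-\epsilon}\Big(\frac{\|W\|}{\sum_t1/\tau_t}\Big)^{1/2}=o_{\mathbb P}(1).
$$

Since $T^{-1}\sum_t1/\tau_t\to\omega$, we conclude that $2\gamma U(\check w_a)=u+o_{\mathbb P}(1)$, where

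$$
u=2\nu'\bar Mx-|\bar Mx|^2,\qquad x=\nu+\frac{\zeta}{\sqrt{\omega T}},\qquad \bar M=\sum_ka_k\Big(\frac{W}{n_{z_k}}+z_k\Lambda^{-1}\Big)^{-1}.
$$

*Step 3: concentration.* Apply (13) and the proof of Proposition 3 with $1/(\omega T)$ as the variance of the mean. This gives $\mathbb E[u]=2a'P'q-a'Qa+O(1/T)$. By (S12), $\mathbb E[u^2]=O(1)$.

For a large constant $C$, consider the set on which the eigenvalues of $W/T$ lie in $[1/C,C]$ and $|\zeta|^2\le CT$. Its probability tends to one. On this set $u$ is bounded. By the resolvent identity, it is also $O(T^{-1/2})$-Lipschitz in $(X,\zeta)$, uniformly in $\Lambda$ and the levels.

Extend this restriction to a function $\bar u$ on the whole space, with the same bound and Lipschitz constant. The Gaussian Poincaré inequality gives $\operatorname{Var}(\bar u)=O(1/T)$. The Cauchy–Schwarz inequality gives $\mathbb E|u-\bar u|\to0$. Hence $u-\mathbb E[u]=o_{\mathbb P}(1)$.

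**Part 3.** The function $h/(\alpha_1h+\alpha_2/T)$ is positive, operator monotone, and at most one. As in the proof of Proposition 4, we obtain $g=P\pi$ with $\pi\ge0$ and $\|\pi\|_1\le1$. The conditions on $\alpha_1,\alpha_2$ give $b_ig_i\le q_i$ for $b_i=q_i+1/(\omega T)$. The weights in Part 4 of Proposition 4 thus satisfy $\|a\|_1\le1$ and $2a'P'q-a'Qa\ge J(g)$. Part 2 yields the result. ∎
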